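\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[scale=.8]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\supp}{supp}

\title{The critical smoothness for identifying a function by the ratio of Laplace transforms of its powers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $n>m$ be co-prime positive integers. Hu, Yuan and Zhao proved that the ratio of the Laplace transforms of $p^n$ and $p^m$ identifies $p$ among right analytic functions of exponential order, under conditions on signs and ranges. Under conditions on signs and ranges that include theirs, we replace analyticity by finite smoothness of $p$ alone, on an arbitrarily short initial interval. If $p(t)=t^\alpha g(t)$ there, with real $\alpha\ge0$ and $g(0)=1$, it suffices that $g\in C^s$ for some $s>m\alpha+1$. Apart from this, $p$ and its competitor need only be measurable when $\alpha>0$, and right-continuous when $\alpha=0$. The exponent is critical: for all $n,m,\alpha$ we construct a positive $p$, with $g\in C^s$ for every $s<m\alpha+1$, which has the same ratio as another positive continuous function.
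\end{abstract}

\noindent\textit{Key words:} Identification problem, Laplace transform, Volterra equation, Convex integration

\section{Introduction}

A measurable function $p:[0,\infty)\to\R$ is of exponential order if $|p(t)|\le Ce^{ct}$ for some $c,C>0$ and all $t$. Its Laplace transform $\widehat p(\lambda)=\int_0^\infty e^{-\lambda t}p(t)\,dt$ then exists for $\lambda>c$ and determines $p$ almost everywhere (a.e.). For distinct positive integers $n,m$, put
\[H_{n,m}(p,\lambda):=\frac{\widehat{p^n}(\lambda)}{\widehat{p^m}(\lambda)}.\]
The identification problem asks when
\begin{equation}\label{eq:H}H_{n,m}(p,\cdot)=H_{n,m}(q,\cdot)\end{equation}
forces $p=q$. In terms of convolutions on $[0,\infty)$, \eqref{eq:H} reads
\begin{equation}\label{eq:conv}p^n*q^m=p^m*q^n.\end{equation}

The problem comes from auctions with unobserved heterogeneity, where $p$ is a distribution function and the ratio is computed from the marginal laws of the two highest bids \cite[Section 3]{KY}. When the joint law of two order statistics is available, identification has been established under support and tail conditions in \cite{CLX,Luo}. Those results use more information than the ratio.

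Konstantopoulos and Yuan \cite{KY} solved the problem for polynomials, and for non-decreasing c\`adl\`ag functions that are positive on $(0,\infty)$ and right analytic. The latter means that the function is the sum of a power series on a right neighbourhood of every point. Hu, Yuan and Zhao \cite[Theorems 2.1, 2.2]{HYZ} replaced monotonicity by conditions on the signs and ranges of $p$ and $q$, and showed by examples that such conditions are needed. Both papers compare Taylor coefficients at the first point where $p$ and $q$ separate. Accordingly, \cite{HYZ} requires both functions to be right analytic on the whole half-line.

This paper determines how much smoothness is needed. We first prove the two theorems of \cite{HYZ} with no smoothness assumption on $q$, and with finite smoothness of $p$ near the origin only. The order of vanishing $\alpha$ of $p$ at the origin may be any non-negative real number. If $\alpha>0$, then $p$ may have further zeros, subject to a lower bound with optimal constants. We then show that the H\"older exponent $m\alpha+1$ in our hypothesis cannot be lowered, for any $n,m,\alpha$. The examples in \cite{HYZ} violate the conditions on signs and ranges. Ours satisfy them, and fail only through roughness.

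The uniqueness proofs keep two ideas of \cite{HYZ}: the study of the first point of separation, and the use of the function $x^n-x^m$. Taylor coefficients are replaced by a local Volterra equation $q^n=\kappa*q^m$. Such equations are classical for non-negative kernels \cite{Gr,BO}. In particular, Askhabov \cite{As} treats non-negative continuous solutions for kernels asymptotic to a power, and \cite{KKSS} gives power bounds for solutions. At our level of smoothness $\kappa$ is a signed measure, and the necessary lower bound on $q$ requires a different argument. The examples of non-uniqueness adapt Nash's iteration by fast oscillations \cite{Na}, organised through subsolutions as in \cite{DS}.

Throughout, $p$ and $q$ are measurable and of exponential order. We also make the following reductions, which are explained in \cite[Section 1]{HYZ}.

\medskip
{\bf Assumption 1}: {\it Neither $p$ nor $q$ vanishes a.e.\ on an interval $(0,h)$, $h>0$.}

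{\bf Assumption 2}: {\it $n>m$, and $n,m$ are co-prime.}
\medskip

``Near zero'' means on some interval $(0,h)$. We write $C^s$ for the H\"older spaces, $\Var$ for total variation and $\delta_0$ for the unit mass at zero. The letters $c,C$ denote positive constants that may change from line to line.

\section{Main results}

Equation \eqref{eq:H} is preserved when $p$ and $q$ are divided by the same non-zero constant. We therefore normalise the leading coefficient of $p$ to be $1$. Set
\[f(x):=x^n-x^m,\qquad x_0:=\Big(\frac mn\Big)^{1/(n-m)}<1,\qquad x_1:=\max_{y\ge0}\Big(\frac{1+y^m}{1+y^n}\Big)^{1/(n-m)}>1.\]
Let $D(x,y)$ be the polynomial $(f(x)-f(y))/(x-y)$, so that $D(x,x)=f'(x)$.

\begin{definition}
Let $\alpha\ge0$. The function $p$ is \emph{regular of order $\alpha$} if, for some $\tau>0$, we have $p(t)=t^\alpha g(t)$ on $(0,\tau]$ with $g(0+)=1$, and one of the following holds:
\begin{enumerate}
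\item[(R1)] $g\in C^s[0,\tau]$ for some $s>m\alpha+1$;
\item[(R2)] $t^ig^{(i)}(t)$ has bounded variation on $(0,\tau]$ for $0\le i\le\lceil m\alpha\rceil$, the derivatives being taken in the sense of distributions.
\end{enumerate}
\end{definition}

If $m\alpha$ is an integer, then (R2) holds whenever $g^{(m\alpha)}$ is Lipschitz, and so (R1) implies (R2). For $\alpha=0$, (R2) just says that $p$ has bounded variation near zero.

\begin{theorem}\label{thm1}
Let $p,q$ be right-continuous, with $p(0)=1$ and $p$ of bounded variation near zero. Assume one of the following:
\begin{enumerate}
\item[(1)] $p>x_0$ and $q\ge x_0$ on $(0,\infty)$;
\item[(2)] $p\ge1$ and $q>0$ on $(0,\infty)$;
\item[(3)] $n$ is odd, $m$ is even, and $p>1$ on $(0,\infty)$;
\item[(4)] $D(p(t),q(t))\neq0$ for all $t>0$, and $q(0)\neq-1$ if $n-m$ is even.
\end{enumerate}
Then \eqref{eq:H} implies $p=q$.
\end{theorem}

For $\alpha>0$ we measure how small $p$ is to the right of a point $T>0$ by
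\[L(T):=\operatorname*{ess\,lim\,inf}_{t\downarrow0}\frac{|p(T+t)|}{t^\alpha}\in[0,\infty].\]
Note that $L(T)=\infty$ if $p$ is right-continuous at $T$ and $p(T)\ne0$.

\begin{theorem}\label{thm2}
Let $p$ be regular of order $\alpha>0$, and let $q$ be measurable. Assume one of the following:
\begin{enumerate}
\item[(1)] $n$ is odd, $m$ is even, and $L(T)>1$ for all $T>0$;
\item[(2)] $n,m$ are odd, $L(T)>x_1$ for all $T>0$, and $q\ge0$ a.e.\ near zero;
\item[(3)] $pq\ge0$ a.e., and $L(T)>1$ for all $T>0$.
\end{enumerate}
Then \eqref{eq:H} implies $p=q$ a.e.
\end{theorem}

\begin{remark}
Theorem \ref{thm1}\,(1)--(3) is \cite[Theorem 2.1]{HYZ} with analyticity removed. Theorem \ref{thm2} contains \cite[Theorem 2.2]{HYZ}. Indeed, after normalisation, a right analytic $p$ with $p(0)=0$ is regular of some integer order. Each of the three conditions in that theorem excludes further zeros of $p$, so $L\equiv\infty$. For right analytic $q$, their condition $\inf\{t:p(t)q(t)>0\}=0$ means that $q>0$ near zero. Finally, right-continuous functions that agree a.e.\ agree everywhere.
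\end{remark}

Here are some functions covered by Theorem \ref{thm2} but not by \cite{HYZ}. The function $1-e^{-t^\alpha}$ satisfies (R2) for every real $\alpha>0$. It may be changed on $[\tau,\infty)$ into any measurable function of exponential order that is bounded away from zero. The function $e^{ct}\sin t$ with $c>0$ has $\alpha=1$ and $L>1$. So for even $m$ it is identified among all measurable functions satisfying Assumption 1, whereas $\sin t$ is not identified \cite[Section 2]{HYZ}.

The inequalities on $L$ cannot be made non-strict, for any $\alpha>0$. In the following two examples $\{t\}=t-\lfloor t\rfloor$.
\begin{enumerate}
\item[(a)] Let $p(t)=\{t\}^\alpha$ and $q=p\mathbf 1_{[0,1)}$. Then $L\ge1$ and $pq\ge0$, and \eqref{eq:H} holds because $\widehat{q^j}=(1-e^{-\lambda})\widehat{p^j}$ for all $j\ge1$. This is a variant of the periodic example in \cite{HYZ}.
\item[(b)] Let $n,m$ be odd. Let $p(t)=\{t\}^\alpha$ on $[0,1)$ and $p(t)=x_1\{t\}^\alpha$ on $[1,\infty)$, so that $L\ge x_1$. Take $q(t)=c_{\lfloor t\rfloor}\{t\}^\alpha$ with $c_0=1$. Comparing powers of $e^{-\lambda}$, we see that \eqref{eq:H} amounts to
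\[f(c_j)=(x_1^n-1)c_{j-1}^m-(x_1^m-1)c_{j-1}^n,\qquad j\ge1.\]
If $y$ attains the maximum defining $x_1$, then $f(-yx_1)=f(x_1)$, so we may take $c_1=-yx_1$. The remaining equations are solvable since $f(\R)=\R$. They give $|c_j|\le C(1+|c_{j-1}|)$, so $q$ is of exponential order.
\end{enumerate}

Our third theorem shows that the smoothness assumption is sharp. Put $p_0(t)=t^\alpha$ if $\alpha>0$, and $p_0(t)=e^t$ if $\alpha=0$.

\begin{theorem}\label{thm3}
Let $\alpha\ge0$ and $0<\eta<1/2$. There are continuous functions $p\ne q$ satisfying \eqref{eq:H} such that
\begin{equation}\label{eq:close}
\Big|\frac{p(t)}{p_0(t)}-1\Big|\le\eta\min(t,1),\qquad \Big|\frac{q(t)}{p_0(t)}-1\Big|\le\eta\min(t,1),\qquad t>0,
\end{equation}
and $p(t)=t^\alpha g(t)$ with $g\in C^s[0,T]$ for all $s<m\alpha+1$ and all $T>0$.

Suppose further that $m\alpha$ is an integer, and let $\omega:(0,\infty)\to(0,\infty)$ be non-decreasing with $\omega(h)/h\to\infty$ as $h\downarrow0$. Then we can also arrange that $|g^{(m\alpha)}(t)-g^{(m\alpha)}(t')|\le C_T\,\omega(|t-t'|)$ for distinct $t,t'\in[0,T]$.
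\end{theorem}

By \eqref{eq:close}, these functions are positive on $(0,\infty)$, and exceed $1$ there if $\alpha=0$. So they satisfy every hypothesis of Theorem \ref{thm1} or Theorem \ref{thm2} except the smoothness of $p$ near zero. Hence $m\alpha+1$ is the critical exponent. When $m\alpha$ is an integer, a Lipschitz $g^{(m\alpha)}$ gives identification, and no modulus $\omega$ as above does. For instance, when $\alpha=0$, identification can fail for a $p$ with modulus of continuity $h\log\log(1/h)$.

\begin{remark}
The competitor $q$ in Theorem \ref{thm3} is only shown to be continuous. This is enough for the sharpness of Theorems \ref{thm1} and \ref{thm2}, which ask no smoothness of $q$. We do not know whether the exponent can be lowered if smoothness is required of both functions. We also leave open the endpoint $s=m\alpha+1$ in (R1) when $m\alpha$ is not an integer.
\end{remark}

Section 3 contains the proofs of Theorems \ref{thm1} and \ref{thm2}, and Section 4 that of Theorem \ref{thm3}. In both sections we write
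\[a:=m\alpha,\qquad d:=(n-m)\alpha,\qquad \theta:=m/n,\qquad\text{so that}\quad\theta(a+d)=a.\]

\section{Proofs of Theorems \ref{thm1} and \ref{thm2}}

In this section $p$ is regular of order $\alpha$, and relations between functions are understood a.e.

\subsection{Technical preparations}

For $\beta>0$ let $I^\beta$ be convolution with $t^{\beta-1}/\Gamma(\beta)$, and let $I^0$ be the identity. Recall that $I^\beta I^{\beta'}=I^{\beta+\beta'}$. In particular each $I^\beta$ is injective on $L^1(0,\tau)$.

\begin{lemma}\label{lem:frac}
Let $\varphi$ satisfy (R1) or (R2), with $\varphi(0+)=1$, and let $b\ge a$. Then $t^b\varphi=I^a(t^{b-a}\psi)$ on $(0,\tau)$, where $\psi$ has bounded variation and $\psi(0+)=\Gamma(b+1)/\Gamma(b-a+1)$.
\end{lemma}

\begin{proof}
Let $\Theta=t\,d/dt$. Condition (R2) says that $\Theta^i\varphi$ has bounded variation for $i\le\lceil a\rceil$. Write $a=j+\beta$ with $j$ an integer and $0\le\beta<1$. Using $j$ times the identity $t^c\varphi=I^1(t^{c-1}(c+\Theta)\varphi)$, valid for $c>0$, we get
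\[t^b\varphi=I^j(t^{b-j}\varphi_1),\]
where $\varphi_1$ is a linear combination of $\varphi,\Theta\varphi,\dots,\Theta^j\varphi$. If $\beta=0$, take $\psi=\varphi_1$.

Let $\beta>0$ and put $c=b-j\ge\beta$. The function $\phi=t^c\varphi_1$ is absolutely continuous and vanishes at $0$, so $\phi=I^\beta(I^{1-\beta}\phi')$. Integrating by parts in $I^{1-\beta}\phi'$ (Marchaud's formula, see \cite[\S13]{SKM}) gives $I^{1-\beta}\phi'=t^{c-\beta}\psi$, with
\begin{equation}\label{eq:march}
\psi(t)=\frac{\Gamma(c+1)}{\Gamma(c+1-\beta)}\varphi_1(t)+\frac{\beta}{\Gamma(1-\beta)}\int_0^1\frac{\varphi_1(t)-\varphi_1(\sigma t)}{(1-\sigma)^{1+\beta}}\,\sigma^c\,d\sigma.
\end{equation}
Under (R1), $\varphi_1'$ is H\"older of some exponent $\beta'\in(\beta,1)$. Hence the derivative of $\varphi_1(t)-\varphi_1(\sigma t)$ in $t$ is $O((1-\sigma)^{\beta'})$. Under (R2), we have $\varphi_1(t)-\varphi_1(\sigma t)=\int_\sigma^1(\Theta\varphi_1)(yt)\,dy/y$, and this has variation at most $\Var(\Theta\varphi_1)\log(1/\sigma)$. In both cases \eqref{eq:march} shows that $\psi$ has bounded variation.

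The value of $\psi(0+)$ follows by comparing leading terms as $t\downarrow0$.
\end{proof}

Let $\kappa_0=\delta_0$ if $\alpha=0$, and let $\kappa_0(dt)=t^{d-1}dt/\mathrm B(d,a+1)$ if $\alpha>0$, where $\mathrm B$ is the beta function. In both cases $\kappa_0*t^a=t^{a+d}$.

\begin{lemma}\label{lem:kernel}
After decreasing $\tau$, there is a finite signed measure $\kappa$ on $[0,\tau)$ such that $p^n=\kappa*p^m$ on $(0,\tau)$, and $\mu:=|\kappa-\kappa_0|$ satisfies
\begin{equation}\label{eq:mu}\mu([0,t])=o(t^d),\qquad t\downarrow0.\end{equation}
Moreover, if $w\in L^1(0,\tau)$ and $p^m*w=0$ on $(0,\tau)$, then $w=0$.
\end{lemma}

\begin{proof}
Conditions (R1) and (R2) are each preserved by products. So we may apply Lemma \ref{lem:frac} to $g^m$ with $b=a$, and to $g^n$ with $b=a+d$. Writing the resulting functions $t^{b-a}\psi$ as distribution functions of measures, we obtain
\[p^m=t^a*(\delta_0+\nu),\qquad p^n=t^a*(\kappa_0+\nu').\]
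Here $\nu$ has no atom at $0$, and $\nu'$ is a constant multiple of the Stieltjes measure of $t^d(\psi(t)-\psi(0+))$. Thus $|\nu'|([0,t])\le Ct^d\Var_{(0,t]}\psi=o(t^d)$.

Decrease $\tau$ so that $|\nu|([0,\tau))\le1/2$. On $[0,\tau)$ the measure $\delta_0+\nu$ then has the convolution inverse $\sum_{i\ge0}(-\nu)^{*i}$. Together with the injectivity of $I^{a+1}$, this proves the last assertion. Put $\kappa=(\kappa_0+\nu')*\sum_{i\ge0}(-\nu)^{*i}$. Then $p^n=\kappa*p^m$, and
\[\mu([0,t])\le|\nu'|([0,t])+2\,|\kappa_0+\nu'|([0,t])\,|\nu|([0,t])=o(t^d).\qedhere\]
\end{proof}

\subsection{The local equation}

The same kernel $\kappa$ governs every point at which $p$ and $q$ might separate. This is why no smoothness is needed away from the origin. For $T\ge0$ put
\[u(t):=q^n(T+t)-p^n(T+t),\qquad v(t):=q^m(T+t)-p^m(T+t).\]

\begin{proposition}\label{prop:local}
If \eqref{eq:H} holds and $p=q$ on $(0,T)$, then $u=\kappa*v$ on $(0,\tau)$. In particular, taking $T=0$, \eqref{eq:H} implies $q^n=\kappa*q^m$ on $(0,\tau)$.
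\end{proposition}

\begin{proof}
By \eqref{eq:conv}, $p^m*(q^n-p^n)=p^n*(q^m-p^m)$. Both differences vanish on $(0,T)$, so $p^m*u=p^n*v$. Hence $p^m*(u-\kappa*v)=0$ on $(0,\tau)$, and Lemma \ref{lem:kernel} applies.
\end{proof}

\begin{lemma}\label{lem:absorb}
Let $\alpha>0$ and $u=\kappa*v$. Suppose that, near zero, $|v|\le Ct^a$ and $|u|\ge Bt^d|v|$ for some $B>1$. Then $u=v=0$ near zero.
\end{lemma}

\begin{proof}
Let $A(h)$ be the essential supremum of $|v|/t^a$ on $(0,h)$. By \eqref{eq:mu}, we have $|u|\le(1+o(1))A(h)t^{a+d}$ on $(0,h)$, where $o(1)\to0$ as $h\downarrow0$. So $BA(h)\le(1+o(1))A(h)$, and $A(h)=0$ for small $h$.
\end{proof}

The next lemma deals with the origin. The difficulty is that $q$ could a priori be very flat, or be concentrated on a sparse set.

\begin{lemma}\label{lem:origin}
Let $\alpha>0$. If \eqref{eq:H} holds and $q^m\ge0$ near zero, then $q=p$ near zero.
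\end{lemma}

\begin{proof}
Decrease $\tau$ so that $Q:=q^m\mathbf 1_{(0,\tau)}\ge0$. By Proposition \ref{prop:local},
\begin{equation}\label{eq:approx}|q^n-\kappa_0*Q|\le\mu*Q\quad\text{on }(0,\tau).\end{equation}

\emph{Step 1: an upper bound.} The essential supremum $M(t)$ of $|q|$ on $(0,t)$ satisfies $M(t)^n\le Ct^dM(t)^m$. Hence
\begin{equation}\label{eq:upper}Q\le Ct^a,\qquad \mu*Q=o(t^{a+d}).\end{equation}

\emph{Step 2: a lower bound for $\widehat Q$.} For every $h>0$ we have $\widehat Q(\lambda)\ge e^{-\lambda h}\int_0^hQ$, and the integral is positive by Assumption 1. Therefore
\begin{equation}\label{eq:subexp}\widehat Q(\lambda)^{1/\lambda}\to1,\qquad\lambda\to\infty.\end{equation}
For large $\lambda$, put $z=(\mathbf 1_{[1/\lambda,2/\lambda]}\kappa_0)*Q$. With constants independent of $\lambda$,
\[\widehat z(\lambda)=c_1\lambda^{-d}\widehat Q(\lambda),\qquad z(t)\le C\lambda^{-d},\qquad z(t)\le C\lambda^{1-d}\int_0^tQ\le C\lambda^{1-d}e^{\lambda t}\widehat Q(\lambda),\]
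where $c_1>0$. Since $z\le\kappa_0*Q$, \eqref{eq:approx} gives $z\le Q^{1/\theta}+\mu*Q$ on $(0,\tau)$. Consequently
\[z\le\min(z,Q^{1/\theta})+\mu*Q\le z^{1-\theta}Q+\mu*Q\quad\text{on }(0,\tau).\]
Multiply this by $e^{-\lambda t}$ and integrate over $(0,\tau)$. The last term contributes $o(\lambda^{-d})\widehat Q(\lambda)$, because \eqref{eq:mu} gives $\int e^{-\lambda t}\mu(dt)=o(\lambda^{-d})$. The omitted integral $\int_\tau^\infty e^{-\lambda t}z\,dt$ is $O(\lambda^{-d}e^{-\lambda\tau})$, which is also $o(\lambda^{-d})\widehat Q(\lambda)$ by \eqref{eq:subexp}. So for large $\lambda$,
\[\frac{c_1}2\lambda^{-d}\widehat Q(\lambda)\le\big(C\lambda^{1-d}\widehat Q(\lambda)\big)^{1-\theta}\,\widehat Q(\theta\lambda).\]
Set $\Phi(\lambda)=\lambda^{a+1}\widehat Q(\lambda)$. As $\theta(a+d)=a$, the inequality becomes $\Phi(\theta\lambda)\ge c\,\Phi(\lambda)^\theta$, where we may take $c\le1$. Iterating, and then letting $j\to\infty$ with the help of \eqref{eq:subexp}, we find for all large $\lambda$ that
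\begin{equation}\label{eq:lower}\Phi(\lambda)\ge c^{1/(1-\theta)}\,\Phi(\theta^{-j}\lambda)^{\theta^j}\longrightarrow c^{1/(1-\theta)}.\end{equation}

\emph{Step 3: the asymptotics of $q$.} By \eqref{eq:upper}, if $A$ is a large constant then $\int_{A/\lambda}^\infty e^{-\lambda t}Q\,dt$ is at most half of the lower bound for $\widehat Q(\lambda)$ given by \eqref{eq:lower}. Hence $\int_0^tQ\ge ct^{a+1}$ near zero, and
\[\kappa_0*Q(t)\ge ct^{d-1}\int_0^{t/2}Q\ge ct^{a+d}.\]
By \eqref{eq:approx} and \eqref{eq:upper}, $q^n\ge ct^{a+d}$ near zero. One of $n,m$ is odd, so $q>0$ there. Let $l_-\le l_+$ be the essential lower and upper limits of $q/t^\alpha$ at zero. They are positive and finite. Using \eqref{eq:approx} again, with $\kappa_0*t^a=t^{a+d}$, we get $l_-^n\ge l_-^m$ and $l_+^n\le l_+^m$. Thus $l_-=l_+=1$.

\emph{Step 4: conclusion.} Take $T=0$. Both $p/t^\alpha$ and $q/t^\alpha$ tend to $1$, so $|v|\le Ct^a$ and $|u|=(n/m+o(1))\,t^d|v|$. Lemma \ref{lem:absorb} gives $u=v=0$, and so $p=q$, near zero.
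\end{proof}

\subsection{Proofs of Theorems \ref{thm1} and \ref{thm2}}

\begin{proof}[Proof of Theorem \ref{thm1}]
We have $f'>0$ on $(x_0,\infty)$, $f<0$ on $(0,1)$ and $f(1)=0$. If $n$ is odd and $m$ is even, then also $f\le0$ on $(-\infty,1]$. It follows that each of (1)--(3) implies (4). So assume (4).

Here $\alpha=0$, and $\epsilon:=\kappa-\delta_0$ satisfies $|\epsilon|([0,h])\to0$ as $h\downarrow0$. By Proposition \ref{prop:local}, $f(q)=\epsilon*q^m$ near zero, so $f(q(0))=0$. Suppose that $q(0)=0$. Then $|f(q)|\ge|q|^m/2$ near zero, and for small $h$,
\[\|q^m\|_{L^\infty(0,h)}\le2|\epsilon|([0,h])\,\|q^m\|_{L^\infty(0,h)}.\]
This contradicts Assumption 1. The root $-1$ of $f$, which is present when $n-m$ is even, is excluded by (4). Hence $q(0)=1$, and $D(p(t),q(t))\ne0$ holds at $t=0$ as well.

Suppose that $T=\inf\{t:p(t)\ne q(t)\}$ is finite, and put $w(t)=q(T+t)-p(T+t)$. By Proposition \ref{prop:local},
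\[D\big(p(T+t),q(T+t)\big)\,w(t)=u(t)-v(t)=\epsilon*v(t)\quad\text{near zero}.\]
By right-continuity, the first factor is bounded away from $0$ near zero. Also $|v|\le C|w|$ there. Hence $\|w\|_{L^\infty(0,h)}\le C|\epsilon|([0,h])\|w\|_{L^\infty(0,h)}$, and $w=0$ a.e.\ on $(0,h)$ for small $h$. Right-continuity gives $p=q$ everywhere on $[T,T+h)$, contrary to the definition of $T$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
Under each of the conditions, $q^m\ge0$ near zero. By Lemma \ref{lem:origin}, the number $T=\sup\{t:p=q\text{ a.e.\ on }(0,t)\}$ is positive. Suppose that it is finite. Then $u=\kappa*v$ on $(0,\tau)$.

Put $x_*=x_1$ under (2), and $x_*=1$ under (1) or (3). For $x=p(T+t)$ and $y=q(T+t)$ we have
\begin{equation}\label{eq:elem}
|x^m-y^m|\le2|x^n-y^n|^\theta,\qquad |x^n-y^n|\ge(|x|/x_*)^{n-m}\,|x^m-y^m|.
\end{equation}
Indeed, if $xy\ge0$, these follow from the subadditivity of $r\mapsto r^\theta$ and from $|1-r^n|\ge|1-r^m|$ for $r\ge0$. If $xy<0$, we are under (1) or (2), so $n$ is odd and $|x^n-y^n|=|x|^n+|y|^n$. This gives the first inequality. The second follows from $1+r^n\ge|1-r^m|$ under (1), and from the definition of $x_1$ under (2).

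By the first inequality, $M(h)=\|u\|_{L^\infty(0,h)}$ satisfies $M(h)\le Ch^dM(h)^\theta$. Hence $M(h)\le Ch^{a+d}$, and so $|v|\le Ct^a$ near zero. By the second inequality and $L(T)>x_*$, there is $B>1$ with $|u|\ge Bt^d|v|$ near zero. Lemma \ref{lem:absorb} gives $u=v=0$ near zero. As one of $n,m$ is odd, $p=q$ on a right neighbourhood of $T$, which is a contradiction.
\end{proof}

\section{Proof of Theorem \ref{thm3}}

We build an exact solution $P$ and a strict subsolution $Q$ of one Volterra equation. We then add to the kernel an oscillation of frequency $N$, and to $Q$ a wave in resonance with it. By convexity, the wave reduces the defect of $Q$ by a fixed fraction. Meanwhile $P$ moves only by $O(N^{-a-1})$, and this is the source of the exponent $m\alpha+1$.

\subsection{Technical preparations}

Put $\gamma=n/m$, $P_0=p_0^m$ and $\varrho(t)=\min(t,1)$. Define
\[\begin{cases}F(x)=x^\gamma,\quad k_0(t)=t^{d-1}/\mathrm B(d,a+1),&\text{if }\alpha>0,\\[2pt]
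F(x)=x^\gamma-x,\quad k_0(t)=(n-m)e^{nt},&\text{if }\alpha=0.\end{cases}\]
In both cases $P_0$ is increasing, $F(P_0)=k_0*P_0>0$ on $(0,\infty)$, and $P_0/F(P_0)\to0$ at infinity. Decrease $\eta$ so that $\gamma':=\gamma(1-2\eta)^{\gamma-1}>1$. Whenever $t>0$ and $|x/P_0(t)-1|\le2\eta$, we then have
\begin{equation}\label{eq:F}
F'(x)\ge\gamma'\frac{F(P_0)}{P_0},\qquad F'(x)\ge(\gamma'-1)P_0^{\gamma-1},\qquad cP_0^{\gamma-2}\le F''(x)\le CP_0^{\gamma-2},\qquad |F'''(x)|\le CP_0^{\gamma-3}.
\end{equation}

Write $\|\xi\|_*=\sup_{t>0}|\xi|/(\varrho P_0)$. We call $(k,P,Q)$ \emph{admissible} if the following hold.
\begin{enumerate}
\item[(A1)] $k-k_0\in C_c^\infty(0,\infty)$.
\item[(A2)] $P\in C^\infty(0,\infty)$, $P=P_0$ near zero, $\|P-P_0\|_*<\eta$, and $F(P)=k*P$.
\item[(A3)] $Q$ is continuous, $\|Q-P_0\|_*\le\eta$, and $\inf_{t>0}r(t)>0$, where
\[R:=k*Q-F(Q),\qquad r:=R/(\varrho^2P_0^\gamma).\]
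\end{enumerate}
For an admissible triple,
\begin{equation}\label{eq:defect}
P*Q^\gamma-P^\gamma*Q=P*F(Q)-F(P)*Q=-P*R.
\end{equation}
To $P$ we associate $g=(P/t^a)^{1/m}$, which is smooth on $[0,\infty)$.

\subsection{Adding oscillations}

Given finitely many $K_i\in C_c^\infty(0,\infty)$, $i=1,2,\dots$, and a large number $N$, set
\[N_i=(2i-1)N,\qquad \ell_N(t)=2\sum_iK_i(t)\cos N_it,\qquad\tilde k=k+\ell_N.\]
Objects with a tilde depend on $N$, and limits are taken as $N\to\infty$ with all other data fixed.

\begin{lemma}\label{lem:P}
Let $(k,P)$ satisfy (A1) and (A2). For large $N$ there is $\tilde P$ such that $(\tilde k,\tilde P)$ satisfies (A1) and (A2), $\|\tilde P-P\|_*\to0$, and, for all $T>0$ and all integers $j\ge0$,
\begin{equation}\label{eq:rate}\|\tilde g-g\|_{C^j[0,T]}=O(N^{j-a-1}).\end{equation}
\end{lemma}

\begin{proof}
Fix $t_0,M>0$, independent of $N$, such that $\ell_N=0$ on $[0,t_0]$ and $|\tilde k-k_0|\le M\mathbf 1_{[0,M]}$. We look for $\tilde P=P+\xi$, where $\xi=0$ on $[0,t_0]$ and
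\begin{equation}\label{eq:xi}F(P+\xi)-F(P)=\tilde k*\xi+b_N,\qquad b_N:=\ell_N*P.\end{equation}

\emph{The forcing term.} On $[0,T]$ the function $P$ agrees with $t_+^ae^{-t}\psi(t)$ for some $\psi\in C_c^\infty(\R)$. The Fourier transform of this product is the convolution of $\Gamma(a+1)(1+\mathrm iy)^{-a-1}$ with a Schwartz function, so it is $O((1+|y|)^{-a-1})$. The Fourier transform of $\ell_N$ is a finite sum of fixed Schwartz functions translated to the points $\pm N_i$. Fourier inversion gives
\begin{equation}\label{eq:b}\|b_N\|_{C^j[0,T]}=O(N^{j-a-1}).\end{equation}
Also $b_N=0$ on $[0,t_0]$, and $|b_N|\le CP_0$ uniformly in $N$. Since $P_0/F(P_0)\to0$ at infinity, we conclude that $\sup_{t>0}|b_N|/F(P_0)\to0$.

\emph{Existence.} Fix $\gamma''\in(1,\gamma')$ and let $W(t)=P_0(t)e^{\Lambda\min(t,T_0)}$. We can choose $T_0$, and then $\Lambda>0$, independently of $N$, so that
\begin{equation}\label{eq:W}|\tilde k|*W\le\gamma''\,\frac{F(P_0)}{P_0}\,W\quad\text{on }[t_0,\infty).\end{equation}
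Indeed, $k_0*W\le WF(P_0)/P_0$. The remaining part $|\tilde k-k_0|*W$ is at most $M^2W$ everywhere, and at most $MW/\Lambda$ on $[0,T_0]$. It suffices to have $(\gamma''-1)F(P_0)/P_0\ge M^2$ on $[T_0,\infty)$ and $(\gamma''-1)F(P_0)/P_0\ge M/\Lambda$ on $[t_0,T_0]$.

Consider the continuous functions vanishing on $[0,t_0]$, with the norm $\sup|\xi|/W$. On the closed ball of radius $\eta e^{-\Lambda T_0}$ we have $|\xi|\le\eta P_0$. Map $\xi$ in this ball to the function $\zeta$ defined pointwise by
\[F(P+\zeta)-F(P)=\tilde k*\xi+b_N,\qquad|\zeta|\le\eta P_0.\]
By \eqref{eq:W}, the right side is at most $(\gamma''\eta+o(1))F(P_0)$ in absolute value. So the first inequality in \eqref{eq:F} shows that $\zeta$ is well defined for large $N$. The same two inequalities show that the map is a contraction of the ball, with constant $\gamma''/\gamma'$. Its fixed point solves \eqref{eq:xi} and has norm at most $C\sup|b_N|/F(P_0)$. Thus $\|\xi\|_*\to0$.

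\emph{Derivatives.} Convolution with $\tilde k$ raises the local H\"older exponent of a function vanishing near zero by a fixed positive amount. Hence \eqref{eq:xi} shows that $\xi$ is smooth. Next, let $\zeta$ be continuous and vanish on $[0,t_0]$. By \eqref{eq:W} and $\gamma''<\gamma'$, for any constant $E$,
\begin{equation}\label{eq:gron}
\gamma'\frac{F(P_0)}{P_0}|\zeta|\le|\tilde k|*|\zeta|+E\ \text{ on }[t_0,T]\quad\Longrightarrow\quad\sup_{[0,T]}|\zeta|\le C_TE,
\end{equation}
with $C_T$ independent of $N$. With \eqref{eq:F}, \eqref{eq:xi} and \eqref{eq:b}, this gives $\xi=O(N^{-a-1})$ on $[0,T]$.

For $j\ge1$, differentiating \eqref{eq:xi} $j$ times yields
\[F'(P+\xi)\,\xi^{(j)}=\tilde k*\xi^{(j)}+b_N^{(j)}+E_j.\]
The left side of \eqref{eq:xi} is a smooth function of $(t,\xi)$ for $t\ge t_0$, and it vanishes at $\xi=0$. So, on $[0,T]$, $E_j$ is a sum of bounded multiples of non-empty products $\xi^{(i_1)}\cdots\xi^{(i_l)}$, with $0\le i_\nu<j$ and $\sum i_\nu\le j$. By induction $E_j=O(N^{j-a-1})$, and then \eqref{eq:gron} gives $\xi^{(j)}=O(N^{j-a-1})$. Finally, $\tilde g-g$ is also a smooth function of $(t,\xi)$ vanishing at $\xi=0$. The same expansion therefore proves \eqref{eq:rate}.
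\end{proof}

\begin{lemma}\label{lem:Q}
There are $r_*,C_*>0$, depending only on $n,m,\alpha,\eta$, with the following property. Let $(k,P,Q)$ be admissible with $r\le r_*$. Let $\chi\in C_c(0,\infty)$ with $0\le\chi\le1$, and let $0<\sigma\le1/8$. Then there are functions $K_i$, independent of $N$, and continuous functions $\tilde Q$ such that
\begin{equation}\label{eq:inc}|\tilde Q-Q|\le C_*\chi\sqrt r\,\varrho P_0,\qquad\int_0^1(\tilde Q-Q)\to0,\end{equation}
and such that, for large $N$, the defect $\tilde R=\tilde k*\tilde Q-F(\tilde Q)$ satisfies
\begin{equation}\label{eq:R}
R/4\le\tilde R\le(1+\sigma)R\ \text{ on }(0,\infty),\qquad\tilde R\le 3R/4\ \text{ where }\chi=1.
\end{equation}
\end{lemma}

\begin{proof}
Put $V=\chi\sqrt{2R/F''(Q)}$. By \eqref{eq:F}, $V\le C\chi\sqrt r\,\varrho P_0$. Let $J\subset(0,\infty)$ be a compact interval whose interior contains $\supp\chi$, and note that $\min_JR>0$.

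\emph{The kernel.} Choose finitely many continuous functions $\varphi_i\ge0$, supported in short subintervals of $J$, with $\sum_i\varphi_i^2=1$ on $\supp\chi$ and with at most two of them non-zero at any point. Put $V_i=V\varphi_i$ and pick $t_i\in\supp\varphi_i$. Let $K_i=F'(Q(t_i))\rho$, where $\rho\in C_c^\infty(0,h)$ is a probability density. Taking first the subintervals short enough, and then $h$ small enough, we obtain
\begin{equation}\label{eq:res}\sum_i|K_i*V_i-F'(Q)V_i|\le\frac\sigma2R\quad\text{on }(0,\infty).\end{equation}
Indeed, the left side is then supported in $J$ and is uniformly as small as we wish.

\emph{The wave.} Define
\[w=\sum_iV_i\cos N_it,\qquad \tilde Q=Q+w-\frac{F''(Q)}{2F'(Q)}\Big(w^2-\frac{V^2}2\Big).\]
The $N_i$ are distinct odd multiples of $N$, and $\sum V_i^2=V^2$. So $w^2-V^2/2$ is a finite sum of fixed continuous functions multiplied by cosines whose frequencies are non-zero \emph{even} multiples of $N$. Also $|w|\le\sqrt2V$, and $F''(Q)/F'(Q)\le C/P_0$ by \eqref{eq:F}. This proves \eqref{eq:inc}, the second part by the Riemann--Lebesgue lemma.

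If $r_*$ is small, then $|\tilde Q/P_0-1|\le2\eta$. Taylor's formula and \eqref{eq:F} now give
\[F(\tilde Q)=F(Q)+F'(Q)w+\tfrac14F''(Q)V^2+O(P_0^{\gamma-3}V^3).\]
Here $\frac14F''(Q)V^2=\frac12\chi^2R$, and the error term is at most $C\chi^2\sqrt r\,R$. Decreasing $r_*$, we get
\begin{equation}\label{eq:taylor}\big|F(\tilde Q)-F(Q)-F'(Q)w-\tfrac12\chi^2R\big|\le\tfrac18\chi^2R.\end{equation}

\emph{The convolution.} Define $\vartheta_N$ by
\begin{equation}\label{eq:theta}\tilde k*\tilde Q=k*Q+\sum_i(K_i*V_i)\cos N_it+\vartheta_N.\end{equation}
We claim that $\sup_{t>0}|\vartheta_N|/R\to0$. Expand the products of cosines in $k*(\tilde Q-Q)+\ell_N*\tilde Q$, with $y$ as the variable of integration. The only terms that do not oscillate in $y$ come from
\[2\cos(N_i(t-y))\cos(N_iy)=\cos N_it+\cos(N_i(t-2y)),\]
and they make up the sum displayed in \eqref{eq:theta}. Every other term is the integral of an amplitude independent of $N$ against a cosine whose frequency in $y$ is a non-zero multiple of $N$. As $t$ ranges over a compact interval, these amplitudes range over a compact subset of $L^1$. So $\vartheta_N\to0$ locally uniformly, by the Riemann--Lebesgue lemma.

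Moreover, $\vartheta_N$ vanishes on a fixed neighbourhood of $0$. For $t$ beyond a fixed point it equals $\ell_N*Q+k_0*(\tilde Q-Q)$. The first term is $O(P_0)$, uniformly in $N$. If $\alpha>0$, the second is $O(t^{d-1})$ uniformly in $N$, while $P_0^\gamma=t^{a+d}$. If $\alpha=0$, the second is $(n-m)P_0^\gamma\int e^{-ny}(\tilde Q-Q)(y)\,dy$, and this integral tends to $0$. In both cases $\sup|\vartheta_N|/P_0^\gamma\to0$. Since $\inf r>0$, the claim follows.

Combining \eqref{eq:res}, \eqref{eq:taylor} and \eqref{eq:theta}, we find that for large $N$,
\[\big|\tilde R-(1-\tfrac12\chi^2)R\big|\le(\tfrac18\chi^2+\sigma)R.\]
This implies \eqref{eq:R}.
\end{proof}

\subsection{The iteration}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $\varepsilon>0$ be small, and put $y=1-\varepsilon\varrho^2$ and $Q_0=yP_0$. As $y$ is non-increasing and at most $1$, we have $yF(P_0)\le k_0*Q_0\le F(P_0)$. Hence
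\[(y-y^\gamma)P_0^\gamma\le R_0\le(1-y^\gamma)P_0^\gamma,\]
so $c\varepsilon\le r_0\le\gamma\varepsilon$, and $(k_0,P_0,Q_0)$ is admissible.

For $j\ge1$, let $\chi_j$ be continuous, with values in $[0,1]$, equal to $1$ on $[1/j,j]$ and supported in $[1/(j+1),j+1]$. Obtain $(k_j,P_j,Q_j)$ from $(k_{j-1},P_{j-1},Q_{j-1})$ by applying Lemma \ref{lem:Q} with $\chi=\chi_j$ and $\sigma=2^{-j-2}$, and then Lemma \ref{lem:P} with the resulting $K_i$. The same large $N$ is used in both lemmas.

We check that the process can be continued indefinitely. By \eqref{eq:R}, $\inf r_j>0$ and $r_j\le2\gamma\varepsilon$. Fix $t>0$, and let $j_0$ be the first index with $\chi_{j_0}(t)\ne0$. Then $Q_j(t)=Q_0(t)$ for $j<j_0$, and $\chi_j(t)=1$ for $j>j_0$. So by \eqref{eq:R} and \eqref{eq:inc},
\begin{equation}\label{eq:geom}
r_j(t)\le2\gamma\varepsilon\,(3/4)^{j-j_0}\quad(j\ge j_0),\qquad\sum_j|Q_j(t)-Q_{j-1}(t)|\le C\sqrt\varepsilon\,\varrho(t)P_0(t),
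\end{equation}
where the sum runs over the steps performed so far and $C$ depends only on $n,m,\alpha,\eta$. Fix $\varepsilon$ so that $2\gamma\varepsilon\le r_*$ and $\varepsilon+C\sqrt\varepsilon\le\eta$. Then every triple is admissible and has $r_j\le r_*$.

Choose positive non-integers $s_j\uparrow a+1$. Interpolating in \eqref{eq:rate} gives $\|\tilde g-g\|_{C^s[0,T]}\to0$ for each $s<a+1$. So at step $j$ we can take $N$ so large that, in addition,
\begin{gather}
\|P_j-P_{j-1}\|_*+\|g_j-g_{j-1}\|_{C^{s_j}[0,j]}\le2^{-j},\label{eq:c1}\\
\Big|\int_0^1(P_j-P_{j-1})\Big|+\Big|\int_0^1(Q_j-Q_{j-1})\Big|\le2^{-j-1}\int_0^1(P_0-Q_0).\label{eq:c2}
\end{gather}
Suppose that $a$ is an integer. By \eqref{eq:rate}, the increments of $(\tilde g-g)^{(a)}$ over a distance $h$ in $[0,j]$ are at most $C\min(h,1/N)$, and
\[\sup_{h>0}\frac{\min(h,1/N)}{\omega(h)}\le\sup_{h\le1/N}\frac h{\omega(h)}\longrightarrow0.\]
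In this case we also require that $(g_j-g_{j-1})^{(a)}$ has modulus of continuity $2^{-j}\omega$ on $[0,j]$.

By \eqref{eq:geom} and \eqref{eq:c1}, $P_j\to P$ and $Q_j\to Q$ locally uniformly on $(0,\infty)$, with $\|P-P_0\|_*\le\eta$ and $\|Q-P_0\|_*\le\eta$. These bounds make $P$ and $Q$ continuous at $0$ as well. Furthermore, $R_j\to0$ pointwise, and $0\le R_j\le2\gamma\varepsilon P_0^\gamma$. Dominated convergence in \eqref{eq:defect} gives
\[P*Q^\gamma=P^\gamma*Q\quad\text{on }[0,\infty).\]
By \eqref{eq:c2}, $\int_0^1(P-Q)\ge\frac12\int_0^1(P_0-Q_0)>0$, so $P\ne Q$.

Put $p=P^{1/m}$ and $q=Q^{1/m}$. They satisfy \eqref{eq:close}, because $|x^{1/m}-1|\le|x-1|$ for $x\ge0$. In particular they are of exponential order and satisfy Assumption 1. They solve \eqref{eq:conv}, and hence \eqref{eq:H}. Finally, $p=t^\alpha g$ with $g=g_0+\sum_{j\ge1}(g_j-g_{j-1})$. Every term of this series is smooth on $[0,\infty)$, so \eqref{eq:c1} and the requirement involving $\omega$ give the stated regularity of $g$.
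\end{proof}

\end{document}
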